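# Sine Nomine: A Pruned Dataset Is Nearly as Good as a Fresh One

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning low-quality teachers from a crowd-labeled dataset makes the surviving examples dependent. The known remedy, due to Dekel and Shamir, splits the data in two and preserves uniform convergence bounds. We ask how much of the dependence remains visible once the teachers' names are erased, and show that very little does. Consider any cleaning rule that handles each teacher separately and gives each example a constant chance to survive. An event of probability $q$ under an i.i.d. sample then has probability at most $2q^{1/K}$ under the cleaned dataset, whatever the teachers and the instance space. For $k$ teachers with $O(1)$ labels each on average, $K=O(\log k)$, and $K=O(1)$ if a small constant fraction of the examples is exempt from cleaning. Thus every high-probability guarantee of every learning algorithm survives, with a change in the confidence term only. We also find the optimal order of $K$ for rules that count disagreements, and allow the pruning classifier to be trained on the data it cleans.

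## 1 Introduction

Labels collected from a crowd come from many teachers, and most teachers contribute only a few. Dekel and Shamir [DS09] showed that such data can be cleaned without repeated labeling. One trains a classifier on everything and discards the teachers who contradict it too often. Individual verdicts are unreliable, but on average the surviving crowd is better.

The purpose of cleaning is to learn from what is left, and what is left is no longer an i.i.d. sample. The examples of a teacher stay or go together, for reasons that depend on the examples themselves. The solution in [DS09] is to let each half of the data clean the other. This has three costs. Each teacher is judged on half of its labels. The resulting guarantee averages two bounds, each at about half the sample size. Most importantly, it covers only algorithms with a uniform convergence analysis. An algorithm analyzed through stability, compression or online-to-batch conversion must be given a single half, or be analyzed anew.

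We ask a question that does not refer to any learner: *once the teachers' names are removed, how different is the cleaned dataset from a fresh i.i.d. sample?* One might expect a large difference. Cleaning makes $k$ data-dependent decisions, and $k$ is proportional to the sample size. With the names attached, the two can typically be told apart with error exponentially small in $k$.

We show that almost all of this difference disappears with the names. An event that is rare for a fresh sample is also rare for the cleaned one. The exponent relating the two probabilities does not depend on the dimension or on the teachers' strategies, and the cleaning rule may be arbitrarily complicated. In particular, the split can be dropped, and each example can be judged by all the other labels of its teacher. The same argument handles teachers who see their whole batch before labeling it, which the model of [DS09] excludes.

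After a review of related work, Sec. 2 defines the model. Sec. 3 presents the results, and Sec. 4 contains the longer proofs. Sec. 5 discusses what remains open.

### 1.1 Related Work

The closest result is [DS09, Thm. 7], described above. A later analysis of learning from singly-labeled data [KLA18] avoids the issue by drawing fresh samples at each stage. The issue is a real one: mild adaptivity in a dataset can break the guarantees of leave-one-out and ensemble methods [LPS26].

Two general tools apply to dependent data. Dependency-graph methods [Jan04, UAG05, RSS10] treat particular kinds of bounds, and in effect divide the sample size by the number of labels per teacher. Max-information [DFH⁺15] treats arbitrary events, but charges for the information in the adaptive choices, which can be of order $k$ here. We borrow its perturbation idea in Subsection 3.4.

Han and Niles-Weed [HN24] showed that shuffling independent, non-identical observations makes them close to i.i.d. Bai and Hsing [BH05], and Jiao, Wu and Xu [JWX25], studied dependent pairs whose pairing has been erased. These results concern groups of size one or two, and they bound the second moment of a likelihood ratio. For pruned data that moment can diverge (see the end of Sec. 4). We use an orthogonal expansion, as they do, but apply it to a small block of teachers at a time. The blocks are combined by a peeling argument in the spirit of Radhakrishnan's proof of Bregman's theorem [Rad97]. The domination condition that we use is a version of spreadness [FKNP21].

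## 2 Setting and Notation

Let $p_{\mathcal D}$ be the instance distribution on $\mathcal X$, and let $\mathcal Z=\mathcal X\times\{-1,+1\}$. Densities and integrals on $\mathcal Z$ are taken with respect to $\omega$, the product of $p_{\mathcal D}$ and counting measure, which has total mass 2. Teacher $t\in\{1,\dots,k\}$ is a possibly randomized classifier $h_t$. Its examples have density $P_t(\mathbf x,y)=\Pr(h_t(\mathbf x)=y)\le 1$.

We draw a Poisson number of instances, with mean $m$, and send each to a uniformly random teacher. Put $\rho=m/k$. The Poisson size costs little. A learner holding $m_0$ examples can simulate it with $m=m_0-O(\sqrt{m_0\ln(1/\delta)})$, except with probability $\delta$. Alternatively, conditioning on exactly $m$ examples multiplies our failure probabilities by at most $e\sqrt m$.

Datasets are multisets, and $+$ denotes their union. The *intensity* of a random multiset is the density of its expected counting measure. We write $\Pi(\nu)$ for the Poisson process of intensity $\nu$: a Poisson number of i.i.d. draws from $\nu/\int\nu$, with mean $\int\nu$. For the standard facts on these processes that we use, see [LP17].

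Each example is independently declared *exempt* with probability $\eta\in[0,1)$, and exempt examples bypass cleaning. Ordinary cleaning is the case $\eta=0$. Let $M_0$ be the exempt examples, and let $S_t$ be the other examples of teacher $t$. These are independent Poisson processes, with intensities
$$\nu_0=\eta\rho\sum_{t=1}^k P_t\qquad\text{and}\qquad \mu_t=(1-\eta)\rho P_t .$$

A *local rule* selects a subset $M_t\subseteq S_t$ for each $t$, as an arbitrary function of $t$, $S_t$ and independent coins. Let $\nu_t$ be the intensity of $M_t$. The rule has *retention* $\beta\in[0,1]$ if $\nu_t\ge\beta\mu_t$ for all $t$. That is, given its instance, label and teacher, an example survives with probability at least $\beta$.

The cleaned dataset is $S'=M_0+M_1+\dots+M_k$. It carries no teacher names, and is handed to the learner in random order. Its intensity is $\nu=\nu_0+\dots+\nu_k$, and we call $\mathcal D'=\nu/\int\nu$ the *cleaned distribution*. We compare $S'$ with a fresh sample $\tilde S\sim\Pi(\nu)$, which given its size is i.i.d. from $\mathcal D'$. We say that $S'$ is *$K$-fresh* if
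$$\mathbb E\,\varphi(S')\le 2\,\big(\mathbb E\,\varphi(\tilde S)\big)^{1/K}\tag{1}$$
for every measurable function $\varphi$ from datasets to $[0,1]$.

Pruning rules compare labels with a classifier, which we call the *key*. We write $\epsilon_t$ for the probability that teacher $t$ disagrees with the key. The key is fixed, except in Subsection 3.4.

## 3 Results

### 3.1 Relating Freshness and Generalization

We first record what Eq. (1) gives a learner.

**Theorem 1** *Suppose that $S'$ is $K$-fresh. Let $\mathcal E(\delta)$ be any statement about the input and output of a randomized algorithm that holds with probability at least $1-\delta$ on i.i.d. samples from $\mathcal D'$ of every size. When the algorithm runs on $S'$, the statement $\mathcal E((\delta/2)^K)$ holds with probability at least $1-\delta$.*

**Proof:** Let $\varphi(S)$ be the probability that $\mathcal E((\delta/2)^K)$ fails when $S$ is presented in random order. Conditioning on $|\tilde S|$ gives $\mathbb E\varphi(\tilde S)\le(\delta/2)^K$. Apply Eq. (1). ■

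For example, an error bound of $\sqrt{(d+\ln(1/\delta))/n}$ on $n$ examples becomes
$$\sqrt{\frac{d+K\ln(2/\delta)}{|S'|}} ,$$
however it was proved. The complexity term $d$ is unchanged, and the entire cleaned sample counts. As in [DS09, Thm. 7], the guarantee refers to the cleaned distribution. How close that distribution is to the truth is a separate question.

### 3.2 Local Cleaning Keeps the Data Fresh

The following is our main result.

**Theorem 2** *For any instance distribution, any teachers, and any local rule with retention $\beta$, the cleaned dataset is $K$-fresh with*
$$K=2+16000\,\rho^2\,\min\left\{\frac{1+\ln\min\{k,1/\eta\}}{\beta^2},\ \frac1{\eta^2}\right\}.\tag{2}$$

In the regime $m/k=\Theta(1)$ of [DS09], constant retention gives $K=O(\log k)$ with no exemptions. For any constant $\eta>0$ we get $K=O(1)$, with no condition on the rule except locality. In that case, whatever holds with probability tending to one for fresh samples also does so for cleaned ones. No test can distinguish the two with vanishing error, even if it knows the rule and all the teachers' strategies.

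### 3.3 Splitting Is Unnecessary

Say that a set of examples *passes* if it is empty or disagrees with the key on at most a fraction $T$ of its members. The *leave-one-out rule* keeps $z\in S_t$ when the rest of $S_t$ passes. By the Mecke formula,
$$\nu_t=s_t\mu_t,\qquad\text{where } s_t=\Pr(S_t\text{ passes})\ge e^{-\rho}.$$
So Thm. 2 applies with $\beta=e^{-\rho}$, for every key.

For $\eta=0$, the cleaned distribution is $\sum_t s_tP_t/\sum_t s_t$. Its instance marginal is still $p_{\mathcal D}$. Its disagreement with the key is $\sum_t s_t\epsilon_t/\sum_t s_t$, which is the leading term of [DS09, Thm. 3] at the full ratio $m/k$. The split procedure attains the same expression at the ratio $m/2k$.

The original rule, which keeps $S_t$ when $S_t$ passes, is also local. Under it, however, a label helps to decide its own fate, and this tilts $\mathcal D'$ toward the key. Leaving one example out removes the tilt, and Thm. 2 controls the dependence that remains.

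When $\rho$ is large, rules of this kind admit a better exponent. Call a local rule a *counting rule* if it sees only which examples agree with the key.

**Theorem 3** *Let $\rho\ge1$ and $\eta=0$, and suppose that $\gamma\le\epsilon_t\le1-\gamma$ for all $t$, where $\gamma>0$. If a counting rule has retention $\beta>0$ and keeps at most $n$ examples per teacher, then $S'$ is $K$-fresh with*
$$K=O\left(\frac n\gamma+\ln\frac1\beta+\frac{\ln(2nk)}{\gamma^2}\right).$$

To apply this to the leave-one-out rule, we *cap* it: a set of $\lceil2\rho\rceil$ or more examples never passes. This affects a teacher with probability $e^{-\Omega(\rho)}$, and retention is still at least $e^{-\rho}$. For constant $\gamma$ we obtain
$$K=O(m/k+\log k).$$
The number of labels per teacher thus multiplies $\ln(1/\delta)$ alone. In a dependency-graph bound it would multiply $d$ as well.

### 3.4 Training the Key on the Same Data

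A trained key couples the teachers, so the rule is no longer local. Noise of the same order as the key's own sampling error repairs this.

Let $\phi$ map $\mathcal X$ into a separable Hilbert space with a fixed orthonormal basis. Suppose that $\mathbf w'$ is computed from the entire raw dataset, and that for some fixed $\mathbf w^\star$,
$$\Pr(\|\mathbf w'-\mathbf w^\star\|>\sigma)\le\delta .$$
Regularized risk minimization with a convex Lipschitz loss, bounded features and a fixed regularization parameter satisfies this with $\sigma=O(\sqrt{\ln(2/\delta)/m})$, once $m$ exceeds a constant multiple of $\ln(2/\delta)$ [DS09, Eq. (4)].

Let $\mathbf g$ have i.i.d. standard Gaussian coordinates, and put $\mathbf u=\mathbf w'+\sigma\mathbf g$. We use the key $\operatorname{sign}\sum_i u_i\phi_i(\mathbf x)$. For each $\mathbf x$ the series converges almost surely, and where it does not we set the key to $+1$. On the sample, this just adds Gaussian noise to the scores, with covariance $\sigma^2$ times the Gram matrix.

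**Theorem 4** *Suppose that a rule yields a $K$-fresh dataset for every fixed key. For each $\mathbf u$, let $\mathcal E_{\mathbf u}(\delta)$ be a statement as in Thm. 1 for the corresponding cleaned distribution, jointly measurable in $\mathbf u$. If we clean with the trained key $\mathbf u=\mathbf w'+\sigma\mathbf g$, then $\mathcal E_{\mathbf u}((\delta/3)^{2K})$ holds with probability at least $1-2\delta$.*

**Proof:** Let $\Phi(\mathbf u,S)\in[0,1]$ be the failure probability given the key and the raw dataset $S$. The likelihood ratio of $\mathbf w'+\sigma\mathbf g$ with respect to $\mathbf w^\star+\sigma\mathbf g$ has second moment $\exp(\|\mathbf w'-\mathbf w^\star\|^2/\sigma^2)$. So whenever $\|\mathbf w'-\mathbf w^\star\|\le\sigma$, Cauchy–Schwarz gives
$$\mathbb E_{\mathbf g}\Phi(\mathbf w'+\sigma\mathbf g,S)\le\sqrt{e\,\mathbb E_{\mathbf g}\Phi(\mathbf w^\star+\sigma\mathbf g,S)} .$$
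The key on the right is independent of $S$, so Eq. (1) gives $\mathbb E\,\Phi(\mathbf w^\star+\sigma\mathbf g,S)\le2(\delta/3)^2$. By Jensen's inequality, the total failure probability is at most $\delta+\sqrt{2e}\,\delta/3\le2\delta$. ■

### 3.5 Teachers Who Look Ahead

Real teachers compare the items in a batch, balance their answers, and skip items. The labels are then dependent even before cleaning. Our argument needs no model of such behavior.

**Corollary 5** *Let $\eta=0$. Suppose that each teacher, independently of the others, sees all of its instances and then labels any subset of them in any way. Suppose also that, conditioned on a teacher receiving an instance $\mathbf x$, it returns each of the two labels for $\mathbf x$ with probability at least $\beta$. Then the pooled dataset is $K$-fresh, with $K$ as in Eq. (2).*

If no items are skipped, the condition can be enforced by flipping each label independently with probability $\beta\le1/2$.

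### 3.6 What Cannot Be Improved

**Theorem 6** *There are absolute constants $c,C>0$ for which the following examples exist.*

*(a) For $\rho\ge1$ and $\eta\le1/2$: a crowd with all $\epsilon_t=1/2$, and a counting rule with retention $c$ that keeps at most $2\rho$ examples per teacher, for which Eq. (1) requires $K\ge c\ln\min\{k,1/\eta\}-C$.*

*(b) For $\rho\ge C$, $\eta=0$ and even $k$: a crowd with all $\epsilon_t=1/2$ for which the capped leave-one-out rule with $T=1/2$ requires $K\ge c\rho$.*

*(c) For $\rho=1$ and $\eta=0$: a nonlocal rule with retention $c$ that requires $K\ge ck$.*

*(d) For $\rho=1$, $\eta=0$ and square $k$: a local rule, with vanishing retention, that requires $K\ge c\sqrt k$.*

By (a), the dependence on $k$ and $\eta$ in Thm. 2 is optimal when $\rho$ and $\beta$ are constant. By (a) and (b), the order $m/k+\log k$ obtained from Thm. 3 is optimal for counting rules. Parts (c) and (d) show that locality is needed, and that so is either retention or exemption.

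## 4 Proofs of Results from Sec. 3

We prove Thm. 2 through a general statement about unions of independent random multisets. Say that a random finite multiset $M$ is *dominated* by an integrable density $\mu$ if, for all $j\ge1$ and measurable $u\ge0$,
$$\mathbb E\sum u(z_1,\dots,z_j)\le\int u(z_1,\dots,z_j)\,\mu(z_1)\cdots\mu(z_j).$$
The sum is over ordered $j$-tuples of distinct members of $M$, where copies of one value count as distinct. The process $\Pi(\mu)$ satisfies this with equality. Hence every subset of it, however chosen, is dominated by $\mu$. A union of independent dominated multisets is dominated by the sum of their densities.

In the next three lemmas, $M_0,\dots,M_k$ are independent and $M_0\sim\Pi(\nu_0)$. For $t\ge1$, the multiset $M_t$ is dominated by $\mu_t$ and has intensity $\nu_t$, so that $\nu_t\le\mu_t$. With the convention $0/0=0$, define
$$\bar\nu_s=\sum_{t=0}^s\nu_t,\qquad a=\max_{1\le s\le k}\sum_{t=1}^s\int\frac{\mu_t^2}{\bar\nu_s},\qquad \tau_t=\int\frac{\mu_t^2}{\bar\nu_t}.$$
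Write $\tau_B=\sum_{t\in B}\tau_t$, $\tau=\sum_{t=1}^k\tau_t$ and $c_0=(16e)^{-2}$. We assume that $a$ is finite.

**Lemma 7** *Let $\mathcal Z$ be finite. Fix $s$ and $B\subseteq[s]=\{1,\dots,s\}$, and let $W=M_0+\dots+M_s$. Let $W_B$ be the same union with each $M_t$, $t\notin B$, replaced by an independent copy of $\Pi(\nu_t)$. Let $Z_B$ be the likelihood ratio of $W_B$ with respect to $\Pi(\bar\nu_s)$. Then*
$$\mathbb E\,Z_B(W)\le\begin{cases}2&\text{if }a\tau_B\le c_0,\\ 2\exp(32e\,a\tau_B)&\text{if }|B|=1.\end{cases}$$

**Proof:** We regard multisets as count vectors and intensities as vectors of expected counts. Points where $\bar\nu=\bar\nu_s$ vanishes can be ignored. Since $W_{[s]}$ is distributed as $W$,
$$\mathbb E\,Z_B(W)=\langle Z_B,Z_{[s]}\rangle_{L^2(\Pi(\bar\nu))}.$$
Both functions are square integrable. Indeed, with $\bar\mu=\nu_0+\sum_{t=1}^s\mu_t$ and in multi-index notation, domination gives $\Pr(W_B=w)\le\bar\mu^w/w!$. So $Z_B(w)$ grows at most exponentially in $|w|$.

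For $g\in\mathbb R^{\mathcal Z}$, expand
$$e^{-\langle\bar\nu,g\rangle}\prod_z(1+g_z)^{w_z}=\sum_\alpha C_\alpha(w)\,g^\alpha .$$
The $C_\alpha$ are the Charlier polynomials. They form an orthogonal basis of $L^2(\Pi(\bar\nu))$, with $\|C_\alpha\|^2=\bar\nu^\alpha/\alpha!$. Taking the expectation at $w=W_B$ and using independence,
$$\sum_\alpha\langle Z_B,C_\alpha\rangle g^\alpha=\prod_{t\in B}G_t(g),\qquad G_t(g)=e^{-\langle\nu_t,g\rangle}\,\mathbb E\prod_{z\in M_t}(1+g_z),$$
because each Poisson summand contributes a factor of 1.

Write the degree-$j$ part of $\prod_{t\in B}G_t$ as $\sum A^B_j(z_1,\dots,z_j)\,g_{z_1}\cdots g_{z_j}$, with $A^B_j$ a symmetric tensor. Give tensors the Euclidean inner product with weights $1/(\bar\nu(z_1)\cdots\bar\nu(z_j))$. A multi-index $\alpha$ of degree $j$ corresponds to $j!/\alpha!$ tuples, so Parseval's identity reads
$$\mathbb E\,Z_B(W)=\sum_{j\ge0}j!\,\langle A^B_j,A^{[s]}_j\rangle.\tag{3}$$

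We now bound these tensors. By domination, the Taylor coefficients of $G_t$ are bounded in absolute value by those of $e^{\langle\nu_t+\mu_t,g\rangle}$, and hence by those of $e^{2\langle\mu_t,g\rangle}$. With $\sigma_t^2=\sum_z\mu_t(z)^2/\bar\nu(z)\le\tau_t$, this gives
$$\|A^{\{t\}}_j\|\le(2\sigma_t)^j/j!\,.\tag{4}$$
Moreover, $G_t$ has constant term 1 and *no linear term*, because $\nu_t$ is the mean of $M_t$.

Our norm is multiplicative under tensor products, and symmetrization does not increase it. Also, $e^y-y\le e^{y^2}$ for $y\ge0$. Therefore, for $x>0$,
$$\sum_j\|A^B_j\|x^j\le\prod_{t\in B}\left(e^{2\sigma_tx}-2\sigma_tx\right)\le e^{4v_Bx^2},\qquad v_B=\sum_{t\in B}\sigma_t^2 .$$
Choosing $x^2=j/(8v_B)$ and using $j!\le j^j$, we get
$$\sqrt{j!}\,\|A^B_j\|\le(8e\,v_B)^{j/2}.\tag{5}$$
This bound is trivial when $j=0$ or $v_B=0$.

By definition, $v_B\le\tau_B$ and $v_{[s]}\le a$. Eq. (3) and Eq. (5) yield
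$$\mathbb E\,Z_B(W)\le\sum_j\left(8e\sqrt{a\tau_B}\right)^j,$$
which is at most 2 when $a\tau_B\le c_0$. If $|B|=1$, we use Eq. (4) for $B$ and Eq. (5) for $[s]$. By Cauchy–Schwarz,
$$\mathbb E\,Z_B(W)\le\sum_j\frac{(32e\,a\tau_B)^{j/2}}{\sqrt{j!}}\le\Big(\sum_j2^{-j}\Big)^{1/2}\Big(\sum_j\frac{(64e\,a\tau_B)^j}{j!}\Big)^{1/2}=\sqrt2\,e^{32e\,a\tau_B}.$$
■

The next lemma peels the teachers off in blocks to which Lemma 7 applies.

**Lemma 8** *The union $M_0+\dots+M_k$ is $(2+4000\,a\tau)$-fresh.*

**Proof:** First we reduce to finite $\mathcal Z$. Any $\varphi$ can be approximated, in $L^1$ of both laws at once, by $[0,1]$-valued functions of the counts in a finite measurable partition. Collapsing each cell to a point preserves independence, domination and the Poisson property. By Cauchy–Schwarz, it does not increase $a$ or $\tau$. So we may assume that $\mathcal Z$ is finite.

Divide $1,\dots,k$ greedily into consecutive blocks $B_1,\dots,B_J$. Each block starts with one teacher and is extended as long as the extension satisfies $a\tau_B\le c_0$. Thus every block falls under one of the cases of Lemma 7. Any two adjacent blocks together have $a\tau_B>c_0$, so $J\le1+2a\tau/c_0$.

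Let $Y_i=\sum_{t\in B_i}M_t$ and $W_i=M_0+Y_1+\dots+Y_i$. Let $\mathbb E_0$ denote expectation when each $M_t$ is replaced by an independent copy of $\Pi(\nu_t)$. Let $L_i$ be the likelihood ratio of the true law of $Y_i$ to its Poisson law, evaluated at $Y_i$, and put
$$Z_i=\mathbb E_0[L_i\mid W_i].$$
Then $Z_i=Z_{B_i}(W_i)$ in the notation of Lemma 7, with $s=\max B_i$. Under the true law, $Z_i>0$ almost surely.

We claim that
$$\mathbb E\,\frac{\varphi(W_J)}{Z_1\cdots Z_J}=\mathbb E_0\Big[\varphi(W_J)\prod_{i=1}^J\frac{L_i}{Z_i}\Big]\le\mathbb E_0\,\varphi(W_J).\tag{6}$$
The equality is a change of measure. For the inequality, let $\mathcal G_i$ be generated by $W_i,Y_{i+1},\dots,Y_J$. The factor $\varphi(W_J)$ and the ratios $L_l/Z_l$ with $l>i$ are $\mathcal G_i$-measurable. The later blocks are independent of $(Y_i,W_i)$, so $\mathbb E_0[L_i/Z_i\mid\mathcal G_i]\le1$. Conditioning on $\mathcal G_1,\dots,\mathcal G_J$ in turn removes the ratios one at a time, which proves Eq. (6).

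Since $\varphi\le1$, we have
$$\varphi\le\Big(\frac{\varphi}{Z_1\cdots Z_J}\Big)^{1/(J+1)}\prod_{i=1}^JZ_i^{1/(J+1)} .$$
Hölder's inequality with $J+1$ equal exponents, followed by Eq. (6) and Lemma 7, gives
$$\big(\mathbb E\,\varphi(W_J)\big)^{J+1}\le\mathbb E_0\varphi(W_J)\prod_{i=1}^J\mathbb E Z_i\le2^Je^{32e\,a\tau}\,\mathbb E_0\varphi(W_J).$$
The number $K=2+4000\,a\tau$ is at least $J+1+32e\,a\tau/\ln2$. Hence $(\mathbb E\varphi)^K\le2^K\,\mathbb E_0\varphi$, which is Eq. (1). ■

The last lemma is the only one that uses the common instance distribution and the binary labels.

**Lemma 9** *Suppose that $\omega(\mathcal Z)=2$. Suppose also that $\mu_t\le\rho$ and $\nu_t\ge\beta\mu_t$ for $t\ge1$, and that $\nu_0\ge\eta\sum_t\mu_t$, where $\beta,\eta\in[0,1]$. Then the union is $K$-fresh, with $K$ as in Eq. (2).*

**Proof:** Fix a point of $\mathcal Z$. Let $x_t=\mu_t/\rho\in[0,1]$ and $X_s=x_1+\dots+x_s$ at this point. Then $\bar\nu_s\ge\rho(\eta X_k+\beta X_s)$.

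Keeping only the term $\eta X_k$ and using $x_t^2\le x_t$, we see that the integrands defining $a$ and $\tau$ are at most $\rho/\eta$. Thus $a\tau\le4\rho^2/\eta^2$.

Keeping only the term $\beta X_s$ gives $a\le2\rho/\beta$. The integrand of $\tau$ is at most
$$\frac\rho\beta\sum_{t=1}^k\frac{x_t^2}{\eta X_k+X_t}.$$
This sum is at most $\int_0^{X_k}dx/(\eta X_k+x)\le1+\ln(1/\eta)$. Since $x_t^2/X_t\le x_t\min\{1,1/X_t\}$, it is also at most $\int_0^k\min\{1,1/x\}\,dx=1+\ln k$. Therefore
$$a\tau\le\frac{4\rho^2}{\beta^2}\big(1+\ln\min\{k,1/\eta\}\big),$$
and Lemma 8 completes the proof. ■

**Proof of Thm. 2:** Locality makes $M_0,\dots,M_k$ independent. Each $M_t$ is a subset of $S_t\sim\Pi(\mu_t)$, so it is dominated by $\mu_t\le\rho$. Apply Lemma 9. ■

**Proof of Corollary 5:** The instances of a teacher form a Poisson process with mean measure $\rho\,p_{\mathcal D}$. A sum over tuples of its labeled examples is at most the sum over tuples of its instances and over all their labelings. So its output is dominated by the constant density $\mu_t\equiv\rho$. The assumption says that $\nu_t\ge\beta\rho$, and Lemma 9 applies. ■

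**Proof of Thm. 3:** Let $P_t^+$ and $P_t^-$ be $P_t$ conditioned on agreement and on disagreement with the key. They have disjoint supports and are bounded by $P_t/\gamma\le1/\gamma$. Let $n_t^\pm$ be the numbers of kept examples of the two kinds, and let $\mathcal N$ be the collection of all these numbers. Define
$$\hat\nu=\sum_t\left(n_t^+P_t^++n_t^-P_t^-\right),\qquad r=\hat\nu/\nu,\qquad b=n/\gamma .$$
Then $\mathbb E\hat\nu=\nu$, and $r\le b/(\beta\rho)\le b/\beta$.

The rule sees only the agreement bits. So given $\mathcal N$, the dataset $S'$ consists of at most $nk$ independent points, each with one of the densities $P_t^\pm$. A single point is dominated by its own density. Apply Lemma 9 with $(1/\gamma,1,0)$ in place of $(\rho,\beta,\eta)$. It shows that, given $\mathcal N$, the dataset is $K_1$-fresh relative to $\Pi(\hat\nu)$, where
$$K_1=2+16000\,\gamma^{-2}\,(1+\ln nk).$$

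It remains to pass from $\hat\nu$ to $\nu$. The likelihood ratio of $\Pi(\hat\nu)$ to $\Pi(\nu)$ is
$$\ell(S)=e^{-\int(\hat\nu-\nu)}\prod_{z\in S}r(z).$$
Set $1/\theta=8eb+\ln(b/\beta)$, so that $\theta\le1$ and $r^\theta\le e$. We claim that $\mathbb E\,\ell(S')^\theta\le3$.

By conditional independence and the inequality $x\le e^{x-1}$,
$$\mathbb E[\ell(S')^\theta\mid\mathcal N]\le\exp\int\nu\,\psi(r),\qquad\psi(r)=r^{1+\theta}-r-\theta(r-1).$$
Let $\kappa(r)=r\ln r-r+1$. Both $\psi$ and $\kappa$ vanish at 1, as do their derivatives. On $(0,b/\beta]$ we have $\psi''(r)\le2e\theta/r=2e\theta\,\kappa''(r)$. So $\psi\le2e\theta\kappa\le\kappa/(4b)$ there. Jensen's inequality for the probability measure $\omega/2$ now gives
$$\mathbb E\,\ell(S')^\theta\le\frac12\int\mathbb E\,e^{V(z)/2}\,d\omega(z),\qquad V=\nu\,\kappa(r)/b .$$
For fixed $z$, the value $\hat\nu(z)$ is a sum of $k$ independent variables in $[0,b]$, with total mean $\nu(z)$. The two multiplicative Chernoff bounds give $\Pr(V(z)\ge v)\le2e^{-v}$. Hence $\mathbb E\,e^{V(z)/2}\le3$, which proves the claim.

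Let $q\in(0,1]$ be any upper bound on $\mathbb E\varphi(\tilde S)$. Under $\Pi(\hat\nu)$, the function $\varphi\cdot\mathbf 1(\ell\le q^{-1/2})$ has mean at most $q^{1/2}$. Conditional freshness for this function, and Markov's inequality for the event $\ell>q^{-1/2}$, give
$$\mathbb E\,\varphi(S')\le2q^{1/(2K_1)}+3q^{\theta/2}.$$
The left side is at most 1, so it is at most its own cube root. Since $5^{1/3}<2$, Eq. (1) holds with $K=6\max\{K_1,1/\theta\}$. ■

**Proof of Thm. 6:** If an event has probability at least $p$ for $S'$ and at most $q$ for $\tilde S$, then Eq. (1) forces $K\ge\ln(1/q)/\ln(2/p)$. We exhibit such an event in each case, with $p_{\mathcal D}$ nonatomic.

(a) Let the teachers toss fair coins. If $S_t$ has $X$ agreements and $Y$ disagreements, keep $\min\{X,Y,\lfloor\rho\rfloor\}$ examples of each kind, chosen at random. Here $X$ and $Y$ are independent Poisson variables with mean at least $\rho/4$. So the expected number kept is $\Omega(\rho)$, and by symmetry the retention is $\Omega(1)$.

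Let $\Delta$ be the number of agreements minus the number of disagreements in a dataset. In $S'$ only the exempt examples contribute to $\Delta$. By Chebyshev's inequality, $|\Delta|\le2\sqrt{\eta m}$ with probability at least $3/4$. In $\tilde S$, the statistic $\Delta$ is a difference of independent Poisson variables with mean $\Omega(m)$, so each of its values has probability $O(m^{-1/2})$. The same event therefore has probability $O(\sqrt\eta+k^{-1/2})$.

(b) Let the key predict each label with probability $1/2$. Half of the teachers always answer $+1$, and the others always answer $-1$. The sizes $|M_t|$ are i.i.d. and bounded by $\lceil2\rho\rceil$. With $X,Y$ as above, nothing is kept when $Y\ge X+2$, and everything is kept when $Y\le X-1$ and $X+Y\le2\rho$. Each of these events has probability tending to $1/2$ as $\rho$ grows. So $\operatorname{Var}|M_t|=\Omega(\rho^2)$.

Let $\Sigma$ be the sum of the labels. In $S'$ it has mean zero, variance $\Omega(k\rho^2)$ and fourth moment $O(k^2\rho^4)$. By the Paley–Zygmund inequality, $|\Sigma|\ge c'\rho\sqrt k$ with constant probability, for some constant $c'>0$. In $\tilde S$, the sum is a centered difference of independent Poisson variables with total variance at most $k\rho$. By Bernstein's inequality, the event has probability at most $2e^{-\Omega(\rho)}$.

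(c) Partition $\mathcal X$ into $k$ cells of equal mass. Delete one random example from each cell whose count is odd. All counts in $S'$ are then even. The counts in $\tilde S$ are independent Poisson variables with a constant positive mean, so they are all even with probability $e^{-\Omega(k)}$.

(d) Use $\sqrt k$ cells of equal mass. Keep $S_t$ if it consists of exactly two examples that lie in the same cell, and keep nothing otherwise. Again all counts in $S'$ are even. Each cell has expected count $1/e$, so in $\tilde S$ they are all even with probability $e^{-\Omega(\sqrt k)}$. ■

These examples have two further consequences. The rule in (c) becomes local if teacher $t$ receives exactly the instances in cell $t$, so the shared instance distribution is essential. In (b), for a large fixed $\rho$, the statistic $\Sigma/\sqrt k$ is asymptotically normal under both laws, with a variance ratio above 2. The $\chi^2$-divergence between the limits is infinite. By lower semicontinuity, the $\chi^2$-divergence of $S'$ from $\tilde S$ is unbounded in $k$.

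## 5 Conclusions and Future Research

Pruning creates strong dependence among the examples of a teacher, but little of it is visible in the pooled dataset. A learner that does not see the teachers' names may treat the cleaned data as i.i.d., at a cost in the confidence term alone. This holds for any learning algorithm and requires no split of the data.

Several gaps remain. For arbitrary local rules our exponent is quadratic in $m/k$, while the lower bound is linear. We closed this gap only for counting rules, and we made no attempt to optimize the large constants. The $\log k$ term is necessary for some counting rules, but we have not determined whether the leave-one-out rule needs it. Thm. 4 perturbs the trained key, and we do not know whether the unperturbed regularized minimizer has the same guarantee. Finally, search-engine users issue their own queries, so they do not share an instance distribution. Lemma 8 still applies to them, and it would be useful to know how large $a\tau$ is in such data.

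## References

[BH05] Z. Bai and T. Hsing. The broken sample problem. *Probability Theory and Related Fields*, 131:528–552, 2005.

[DFH⁺15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *Proc. of NIPS*, 2015.

[DS09] O. Dekel and O. Shamir. Vox populi: Collecting high-quality labels from a crowd. In *Proc. of COLT*, 2009.

[FKNP21] K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 194(2):475–495, 2021.

[HN24] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

[Jan04] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures and Algorithms*, 24(3):234–248, 2004.

[JWX25] S. Jiao, Y. Wu, and J. Xu. The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.

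[KLA18] A. Khetan, Z. Lipton, and A. Anandkumar. Learning from noisy singly-labeled data. In *Proc. of ICLR*, 2018.

[LP17] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[LPS26] K. G. Larsen, C. Pabbaraju, and A. Shetty. Learning with monotone adversarial corruptions. arXiv:2601.02193, 2026.

[Rad97] J. Radhakrishnan. An entropy proof of Bregman's theorem. *Journal of Combinatorial Theory, Series A*, 77(1):161–164, 1997.

[RSS10] L. Ralaivola, M. Szafranski, and G. Stempfel. Chromatic PAC-Bayes bounds for non-IID data: Applications to ranking and stationary β-mixing processes. *Journal of Machine Learning Research*, 11:1927–1956, 2010.

[UAG05] N. Usunier, M.-R. Amini, and P. Gallinari. Generalization error bounds for classifiers trained with interdependent data. In *Proc. of NIPS*, 2005.
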